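# Memory Bounds for Decentralized Control of Two Agents with a Reversible Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much private memory two cooperating agents need when their one-way link reverses direction $r$ times on a fixed schedule. The system is finite, with $n$ states and horizon $T$, and the shared history is available for free. The case $r=0$ contains the nested accessible information model of Dave, Venkatesh, and Malikopoulos. We extend their structural result to every $r$ and show that each reversal costs one exponential. For a loss $\varepsilon$ per step, it suffices to use $\log T$ times a tower of $r$ exponentials in $O(n\log(1/\varepsilon))$ bits. For large enough $n$, small enough $\varepsilon$, and long enough horizons, a tower of the same height in $\Omega(n\log(1/\varepsilon))$ is necessary in a time-varying system with binary actions and observations. If the link also carries the sender's actions, then $O((r+1)n^2\log(T/\varepsilon))$ bits suffice. For $r\ge2$ and unrestricted alphabets, this is tight apart from the dependence on $T$, in the same range of $n$ and $\varepsilon$.

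## I. Introduction

In decentralized stochastic control, several agents minimize a common cost using different data. How much of its data an agent must retain depends on the information structure. Three cases are relevant here: (1) *partial history sharing*, where the unshared data have bounded size [2]; (2) *nested information*, where the agents are ordered by what they know [3], [4], [5]; and (3) *incomparable information*, where each agent accumulates data that the other never sees. In the third case, there are sufficient conditions for compressing private data [6], [7], and explicit compressions for special dynamics [8].

Dave, Venkatesh, and Malikopoulos [1] unify several two-agent models of the first two kinds. Agent 1 may accumulate private data indefinitely, while agent 2 has private information in a set $\mathcal L^2$. They replace the private data of agent 1 with a belief on $\mathcal X\times\mathcal L^2$, where $\mathcal X$ is the state space. They then derive a dynamic programming (DP) decomposition and round the belief to a finite lattice. A basic example is a link from agent 2 to agent 1. If this link is turned around for a long interval, both agents hold long private histories, and $\mathcal L^2$ grows with the horizon.

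In this paper, we find how far their results extend when the link reverses. The closest work on changing links concerns distributed synthesis. There, two players with incomparable information give an undecidable problem, and hierarchical information gives a complexity that is non-elementary in the number of players [9]. Decidability persists when the hierarchy changes or is repeatedly restored [10], and when a link of varying direction transmits the sender's entire history [11]. Our link transmits only current data, so nestedness need never be restored. Memory lower bounds for a single controller appear in [12]. We are not aware of earlier bounds in terms of the number of reversals.

Our main contribution is a pair of bounds showing that, with only two agents, the worst-case private memory is a tower whose height is the number of reversals (Theorems 2 and 3). For the parameters in Corollary 1, the top of the tower is determined up to a constant factor. Thus, although information states with horizon-independent domains exist for every fixed $r$ (Theorem 1), no alternative construction avoids the tower. Within the model of [1], we show that the number of bits of agent 1 must in general be linear in $|\mathcal L^2|$ (Theorem 4). Finally, we show that sending actions over the link reduces the dependence on $r$ from a tower to a linear one (Theorems 5 and 6). When $r=0$, sending actions makes no difference.

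Our upper bounds iterate the combination of the person-by-person and prescription approaches used in [1]. Our lower bounds draw on the index problem of communication complexity [13], on Stockmeyer's use of strings at one level as addresses at the next [14], and on quadratic scoring rules [15], which are used for verification in [16]. The additional step is to make a system of fixed size enforce every level of addressing at a fixed accuracy.

The paper proceeds as follows. In Section II, we formulate the problem. In Section III, we derive the structural result and the upper bound. In Section IV, we prove the lower bounds. In Section V, we treat links that carry actions, and in Section VI, we conclude.

## II. Problem Formulation

Two agents act at times $t=1,\dots,T$, where $T\ge2$. All system variables take finitely many values, and the state $X_t$ lies in a set $\mathcal X$ with $|\mathcal X|\le n$. A fixed schedule names a *receiver* $k_t\in\{1,2\}$ at each time. The other agent is the *sender*.

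Given the past, the triple $(X_t,Z_t,Y_t)$ has a known distribution
$$K_t(\,\cdot\mid X_{t-1},U^1_{t-1},U^2_{t-1}),$$
where $U^k_t$ is the action of agent $k$, and $X_0,U_0^1,U_0^2$ are constants. Both agents see $Z_t$, and only the receiver sees $Y_t$. We set $Y_t^k=Y_t$ if $k=k_t$, and let $Y_t^k$ be constant otherwise. For a one-way link, $Z_t$ is the measurement of the sender and $Y_t$ is that of the receiver.

**Definition 1.** A *phase* is a maximal interval on which the receiver is constant. A schedule has $r$ *reversals* if it has $r+1$ phases, which we number $0,\dots,r$.

The shared history is $A_t:=Z_{1:t}$. A strategy $\boldsymbol g$ selects each $U_t^k$ as a function of $(A_t,Y^k_{1:t})$. Its performance is
$$\mathcal J(\boldsymbol g):=\frac1T\,\mathbb E^{\boldsymbol g}\sum_{t=1}^T c_t(X_t,U_t^1,U_t^2),\qquad 0\le c_t\le1 .$$
A strategy is *$\varepsilon$-optimal* if $\mathcal J(\boldsymbol g)\le\min\mathcal J+\varepsilon$. Its total loss is then at most $\varepsilon T$.

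**Definition 2.** A strategy uses *$B$ private bits* if there are statistics $R_t^k$, each taking at most $2^B$ values, such that $R_0^k$ is constant and
$$R_t^k=\phi_t^k(A_t,R_{t-1}^k,Y_t^k),\qquad U_t^k=g_t^k(A_t,R_t^k).\tag{1}$$
We denote by $B(\varepsilon)$ the least such $B$ over all $\varepsilon$-optimal strategies.

**Remark 1.** The quantity $2^B$ bounds the size of the domain of a prescription. The maps in (1) are arbitrary, so our lower bounds cover every recursively updated private information state. Randomization does not reduce $B(\varepsilon)$, because the random seeds can be fixed at their best values.

**Remark 2.** The model of [1] is a case of $r=0$. In the notation used there, take $(X_t,L_t^2)$ as the state, $Z_t^2$ as the shared observation, $Z_t^1$ as the receiver's observation, and the prescription $\Gamma_t^2$ as the sender's action. Then $n=|\mathcal X\times\mathcal L^2|$.

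**Problem 1.** Find the largest value of $B(\varepsilon)$ over all teams with at most $n$ states, horizon $T$, and $r$ reversals.

Throughout, logarithms have base 2, $0<\varepsilon\le1/2$, and
$$\lambda:=\log(1/\varepsilon),\qquad \exp_0(x):=x,\qquad \exp_{j+1}(x):=2^{\exp_j(x)}.$$

## III. Analysis Using Nested Beliefs

### A. Analysis for the Receiver

In this subsection, we compress a strategy one time step at a time. We call a strategy *compressed through time $t$* if (1) holds up to time $t$ and each later action $U_s^k$ is a function of $(A_s,R_t^k,Y^k_{t+1:s})$. Every strategy is compressed through time $0$.

**Lemma 1.** *Let a strategy be compressed through time $t-1$. Let $k$ be the receiver and $k'$ the sender at time $t$, and put $H:=(R^k_{t-1},Y_t)$. Let $C$ be a function of $R^k_{t-1}$, and let $S$ be a function of the trajectory up to $(X_t,Z_t,Y_t)$. Suppose that*
$$(X_t,R^{k'}_{t-1})\ \text{ is independent of }H\text{ given }(A_t,C,S).\tag{2}$$
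*Let $\Xi:=\mathbb P(S\in\cdot\mid A_t,H)$, and let $\sigma$ map each distribution of $S$ to a distribution within $\ell_1$ distance $\delta$. Then we can change the control laws of agent $k$ at times $t,\dots,T$ so that $\mathcal J$ increases by at most $\delta$ and the strategy is compressed through time $t$, with*
$$R_t^k=(C,\sigma(\Xi)),\qquad R_t^{k'}=R^{k'}_{t-1}.$$

*Proof.* A *plan* $\omega$ for agent $k$ specifies $U_s^k$ as a function of $(Z_{t+1:s},Y^k_{t+1:s})$ for all $s\ge t$. After each realization $(a,h)$ of $(A_t,H)$, the given strategy follows some plan $\omega_{a,h}$.

Fix the laws of agent $k'$. They use its private past only through $R^{k'}_{t-1}$. Hence, given the entire past, the expected contribution to $\mathcal J$ from time $t$ onward under plan $\omega$ is a number $v(A_t,X_t,R^{k'}_{t-1},\omega)\in[0,1]$. Define
$$\alpha_{a,c,\omega}(s):=\mathbb E\big[v(a,X_t,R^{k'}_{t-1},\omega)\mid A_t=a,\,C=c,\,S=s\big],$$
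with value $0$ on null events. By (2), the expected cost of using $\omega$ after $(a,h)$ is $\langle\alpha_{a,c,\omega},\xi\rangle$, where $c$ and $\xi$ are the corresponding values of $C$ and $\Xi$.

Let agent $k$ instead use a plan $\omega^*$ that minimizes $\langle\alpha_{a,c,\omega},\sigma(\xi)\rangle$, with ties broken in a fixed order. This plan depends only on $(a,c,\sigma(\xi))$. Since $|\langle\alpha,\xi-\sigma(\xi)\rangle|\le\delta/2$ whenever $\alpha$ has entries in $[0,1]$,
$$\langle\alpha_{a,c,\omega^*},\xi\rangle\le\langle\alpha_{a,c,\omega_{a,h}},\xi\rangle+\delta .$$
The distribution of the trajectory up to $(X_t,Z_t,Y_t)$ is unchanged. Averaging over $(a,h)$ completes the proof. ∎

Condition (2) always holds when $C$ is constant and $S=(X_t,R^{k'}_{t-1})$. We call this the *standard choice*.

### B. Dynamic Programming Decomposition

Let $\mathcal P_{-1}$ be a single point, and let $\mathcal P_j$ be the set of finitely supported distributions on $\mathcal X\times\mathcal P_{j-1}$. These spaces depend only on $\mathcal X$ and $j$.

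**Theorem 1.** *There is an optimal strategy of the form*
$$U_t^k=g_t^k(R_t^k,\Pi_t),\qquad \Pi_t:=\mathbb P(X_t,R_t^1,R_t^2\mid A_t),$$
*where, at each time $t$ in phase $j$, the receiver $k$ and the sender $k'$ use*
$$R_t^k=\mathbb P(X_t,R^{k'}_{t-1}\mid A_t,R^k_{t-1},Y_t)\in\mathcal P_j,\qquad R_t^{k'}=R^{k'}_{t-1}\in\mathcal P_{j-1}.\tag{3}$$

*Proof.* Start from an optimal strategy, and apply Lemma 1 for $t=1,\dots,T$ with the standard choice and $\delta=0$. We obtain an optimal strategy satisfying (1) and (3). The ranges in (3) follow by induction, since the sender in phase $j\ge1$ was the receiver in phase $j-1$.

Such a strategy is specified by its prescriptions $\Gamma_t^k:=g_t^k(A_t,\cdot)$ on the support of $\Pi_t$. Conversely, any choice of prescriptions as functions of $A_t$ defines a strategy through (3). Given $A_t$, the joint distribution of $(X_t,R_t^1,R_t^2,X_{t+1},Z_{t+1},Y_{t+1})$ is
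$$\Pi_t(x,\rho^1,\rho^2)\,K_{t+1}\big(x',z,y\mid x,\Gamma_t^1(\rho^1),\Gamma_t^2(\rho^2)\big).$$
This expression determines the distribution of $Z_{t+1}$, the update (3), and hence an update $\Pi_{t+1}=F_t(\Pi_t,\Gamma_t^{1:2},Z_{t+1})$. The conditional expected cost is also a function $\tilde c_t(\Pi_t,\Gamma_t^{1:2})$.

Selecting prescriptions is therefore a Markov decision problem with finitely many reachable states and finitely many actions at each of them. It is solved by
$$J_t(\pi)=\min_{\gamma}\Big\{\tilde c_t(\pi,\gamma)+\mathbb E\big[J_{t+1}(F_t(\pi,\gamma,Z_{t+1}))\mid\pi,\gamma\big]\Big\},$$
where the last term is absent at $t=T$. The minimizing prescriptions depend only on $t$ and $\Pi_t$. ∎

### C. Approximation of the Information States

Next, we round the beliefs to the lattice of [17], which is also the lattice used in [1].

**Lemma 2.** *For $0<\delta\le1$, there is a set of at most $(9/\delta)^m$ distributions on $m$ points such that every distribution is within $\ell_1$ distance $\delta$ of this set.*

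*Proof.* Let $\nu=\lceil m/\delta\rceil$, and take the distributions whose entries are multiples of $1/\nu$. Given any distribution, round each entry down, and then raise enough entries by $1/\nu$ to restore the sum. The error is at most $m/\nu\le\delta$. The number of lattice points is at most $\binom{\nu+m}{m}\le(e(1/\delta+2))^m\le(9/\delta)^m$. ∎

**Theorem 2.** *Every team with at most $n$ states and $r$ reversals satisfies*
$$B(\varepsilon)\le\exp_r(16n\lambda)\,\log T .$$

*Proof.* Start from an optimal strategy, and apply Lemmas 1 and 2 at each time with the standard choice. Use $\delta=\varepsilon2^{-j-2}$ at the last time of phase $j$, and $\delta=\varepsilon/(2T)$ at all other times. The losses sum to at most $\varepsilon$.

Let $b_j$ be the number of bits of the receiver at the end of phase $j$, with $b_{-1}=0$. During phase $j$, the variable $S$ has at most $n2^{b_{j-1}}$ values. Put $\bar b_j:=n\lambda(j+7)2^{b_{j-1}}$. Since $\lambda\ge1$ and $\log T\ge1$,
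$$\log(9\cdot2^{j+2}/\varepsilon)\le\lambda(j+7),\qquad \log(18T/\varepsilon)\le7\lambda\log T .$$
Thus $b_j\le\bar b_j$, and the receiver uses at most $\bar b_j\log T$ bits throughout phase $j$. The sender uses $b_{j-1}$ bits.

It remains to show that $\bar b_j\le E_j/2$, where $E_j:=\exp_j(16n\lambda)$. This holds for $j=0$. For $j\ge1$, we have $E_{j-1}\ge jE_0\ge16$, so
$$n\lambda(j+7)\le \tfrac12 jE_0\le\tfrac12E_{j-1}\le\tfrac12\,2^{E_{j-1}/2}.$$
By induction, $2^{b_{j-1}}\le2^{E_{j-1}/2}$. Multiplying the two bounds gives $\bar b_j\le E_j/2$. ∎

**Remark 3.** For $r=0$, taking $\delta=\varepsilon/T$ throughout gives $B(\varepsilon)\le n\log(9T/\varepsilon)$. Such polynomial accumulation of rounding errors is familiar [7], [18]. For $r\ge1$, the coarse rounding just before each reversal keeps $T$ out of the tower.

## IV. Lower Bounds on Private Memory

In this section, we construct a team in which the agents pass addresses to the system through the timing of their actions. We do not force the agents to use any particular encoding. Instead, we show that each address must range over exponentially more values than the previous one.

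### A. Spread Random Variables

**Definition 3.** A random variable $D$ is *$s$-spread* if $\mathbb P(D\in G)\le1/2$ for every set $G$ with $|G|\le s$.

An $s$-spread variable takes more than $s$ values. For an integer $q\ge1$, let $\mathcal G_q:=\{0,2^{-q},\dots,1-2^{-q}\}$.

**Lemma 3.** *Let $\Theta$ be uniform on $\mathcal G_q^N$. Suppose that an estimate $\hat\theta(D)\in\mathcal G_q^N$ satisfies $\frac1N\mathbb E\|\hat\theta(D)-\Theta\|_2^2\le4^{-q}/8$. Then $D$ is $2^{N(q/2-1)-2}$-spread.*

*Proof.* Each wrong coordinate contributes at least $4^{-q}$ to the squared error. By Markov's inequality, more than half of the coordinates are wrong with probability at most $1/4$. A fixed vector agrees with $\Theta$ in at least half of the coordinates with probability at most $2^N2^{-qN/2}$. Hence $\mathbb P(D\in G)\le1/4+|G|\,2^{-N(q/2-1)}$. ∎

The next lemma is a form of the index bound [13]. Its hypothesis and conclusion are of the same kind, so we can iterate it without any loss in the error tolerance.

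**Lemma 4.** *Let $W$ be uniform on $\{0,1\}^\ell$, and let $(W,D)$ be independent of $V$. Let $P\in\{1,\dots,\ell\}$ be an $s$-spread function of $V$. If a binary function $f$ satisfies*
$$\mathbb P\big(f(D,V)\ne W[P]\big)\le1/32,$$
*then $D$ is $(e^{s/32}/4)$-spread.*

*Proof.* For fixed $z$ and $w$, let $\mathrm{err}(z,w):=\mathbb P(f(z,V)\ne w[P])$. Independence gives $\mathbb E\,\mathrm{err}(D,W)\le1/32$, so $\mathbb P(\mathrm{err}(D,W)>1/8)\le1/4$.

Let $\mu$ be the distribution of $P$, and call $i$ *light* if $0<\mu(i)\le1/s$. Fewer than $s$ positions have mass above $1/s$. Since $P$ is $s$-spread, the light positions have total mass at least $1/2$.

Fix $z$, and put $p_i:=\mathbb P(f(z,V)=1\mid P=i)$. Then
$$\mathrm{err}(z,W)\ge\sum_{i\text{ light}}\mu(i)\,\big|p_i-W[i]\big| .$$
The summands are independent, lie in $[0,\mu(i)]$, and have means $\mu(i)/2$. The sum therefore has mean at least $1/4$, and $\sum_{i\text{ light}}\mu(i)^2\le1/s$. By Hoeffding's inequality [19], a downward deviation of $u$ has probability at most $e^{-2u^2s}$. Thus $\mathbb P(\mathrm{err}(z,W)\le1/8)\le e^{-s/32}$.

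A union bound over $z\in G$ now gives $\mathbb P(D\in G)\le1/4+|G|e^{-s/32}$. ∎

### B. Construction of the Team

Fix integers $r,d,q\ge1$, put $\ell_j:=\exp_j(dq)$, and let $T\ge6\ell_r$. The state has five components:

1. a *fresh bit*, drawn uniformly and independently at every time;
2. an index $I$, drawn uniformly from $\{1,\dots,d\}$ at time 1 and then held fixed;
3. a *register* $\beta\in\{0,1\}$, initially $0$;
4. a binary *flag*, which records whether the register has been written in the current stage;
5. a binary *alarm*, which is initially off and stays on once raised.

There are $16d$ states, and both agents have binary actions. The receiver observes the fresh bit, and $Z_t$ is constant. In particular, no observation depends on any action. The cost is $1$ if $t>T/2$ and the alarm is on, and $0$ otherwise.

The horizon begins with consecutive *stages* $0,\dots,r+1$, whose time steps we call *slots*. For $j\le r$, stage $j$ has $\ell_j$ slots, and its receiver is agent 2 for even $j$ and agent 1 for odd $j$. Stage $r+1$ has $\ell_r$ slots. The receiver of stage $r$ remains the receiver until time $T$, so there are $r$ reversals. Since $\ell_{j+1}\ge2\ell_j$, the stages occupy fewer than $3\ell_r\le T/2$ steps.

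Let $W^j$ be the string of fresh bits in stage $j$, indexed by the following labels. The slots of stage $0$ are labeled by the pairs $(i,h)$, with $1\le i\le d$ and $1\le h\le q$, in lexicographic order. For $1\le j\le r$, the slots of stage $j$ are labeled by the possible values of $W^{j-1}$. Stage $r+1$ has the same labels as stage $r$. Labels are functions of time, so they need not be stored in the state.

*Stage 0.* At slot $(I,h)$, if the register has not yet been written, the system copies the fresh bit into it with probability $1/2$. Consequently, at the end of this stage,
$$\mathbb P(\beta=1\mid W^0,I=i)=\theta_i(W^0):=\sum_{h=1}^q2^{-h}\,W^0[i,h].\tag{4}$$
The map $\theta=(\theta_1,\dots,\theta_d)$ is a bijection from $\{0,1\}^{dq}$ to $\mathcal G_q^d$.

*Stage $j\ge1$.* The sender *marks* the first slot at which it plays $1$, or the last slot if it never does. Let $P_j$ be the label of this slot. At the marked slot, the system runs a test and then overwrites $\beta$ with the fresh bit $W^j[P_j]$.

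- In stage $1$, the test raises the alarm with probability $(\theta_I(P_1)-\beta)^2/2$, using independent noise.
- In stage $j\ge2$, the test *fails*, and raises the alarm, if the receiver's action differs from $\beta=W^{j-1}[P_{j-1}]$.

Let $\mathcal F$ be the event that a test in some stage $j\ge2$ fails, and let
$$\eta:=\tfrac1d\,\mathbb E\|\theta(P_1)-\theta(W^0)\|_2^2 .$$

**Lemma 5.** *Every $\varepsilon$-optimal strategy for this team satisfies $\eta+\mathbb P(\mathcal F)\le4\varepsilon$.*

*Proof.* Put $v_0:=\mathbb E[\theta_I(W^0)(1-\theta_I(W^0))]$. The label $P_1$ is a function of $W^0$, and $I$ is independent of $W^0$. By (4), the first test raises the alarm with probability $(v_0+\eta)/2$.

The event $\mathcal F$ is determined by the fresh bits. Given these bits, the first test leaves the alarm off with probability at least $1/2$. Let $\tau\ge1/2$ be the fraction of times with $t>T/2$. Then
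$$\mathcal J\ge\tau\,\big(v_0+\eta+\mathbb P(\mathcal F)\big)/2 .$$

It remains to exhibit a strategy with cost $\tau v_0/2$. For $1\le j\le r$, the sender in stage $j$ has seen $W^{j-1}$ and marks that label. For $2\le j\le r$, the receiver in stage $j$ chose $P_{j-1}$, and it plays $w[P_{j-1}]$ at the slot labeled $w$. In stage $r+1$, the sender marks $P_r$ again, and the receiver plays $W^r[p]$ at the slot labeled $p$. Then $\eta=0$ and $\mathcal F$ never occurs. ∎

**Lemma 6.** *Suppose that a strategy of the form (1) has $\mathbb P(\mathcal F)\le1/32$ and that $P_1$ is $s_1$-spread. Define $s_{j+1}:=e^{s_j/32}/4$. Then the statistic of the receiver at the end of stage $r$ takes more than $s_{r+1}$ values.*

*Proof.* Suppose that $P_j$ is $s_j$-spread, where $1\le j\le r$, and let $k$ be the receiver in stage $j$. Let $O$ consist of the fresh bits seen by agent $k$ up to the end of stage $j$. Let $V$ consist of all other fresh bits over the whole horizon. Then $O$ and $V$ are independent, $W^j$ is part of $O$, and $P_j$ is a function of $V$.

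If $j<r$, put $D:=P_{j+1}$. Agent $k$ is the sender in stage $j+1$ and sees nothing during that stage, so $D$ is a function of $O$. The other agent's action at slot $D$ is a function of $(D,V)$.

If $j=r$, let $D$ be the statistic of agent $k$ at the end of stage $r$, which is again a function of $O$. Both $P_{r+1}$ and $W^{r+1}$ are functions of $V$. By (1), the action of agent $k$ at slot $P_{r+1}$ is a function of $(D,V)$.

In either case, the test in stage $j+1$ compares a function of $(D,V)$ with $W^j[P_j]$, and it fails with probability at most $1/32$. By Lemma 4, $D$ is $s_{j+1}$-spread. The result follows by induction on $j$. ∎

### C. Analysis for Repeated Reversals

**Theorem 3.** *Let $r\ge1$, $n\ge96$, $\varepsilon\le2^{-22}$, and $T\ge\exp_r(n\lambda)$. There is a time-varying team with at most $n$ states, binary actions and observations, horizon $T$, and $r$ reversals, for which*
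$$B(\varepsilon)\ge\exp_r(n\lambda/320).$$

*Proof.* Take $d=\lfloor n/16\rfloor$ and $q=\lfloor(\lambda-5)/2\rfloor$. Then $d\ge6$ and $d\ge n/20$. Since $\lambda\ge22$,
$$4\varepsilon\le4^{-q}/8,\qquad q/2-1\ge(\lambda-11)/4\ge\lambda/8.\tag{5}$$
The construction fits within the horizon, because $6\exp_r(dq)\le\exp_r(dq+3)\le\exp_r(n\lambda)$.

Consider an $\varepsilon$-optimal strategy with $B$ private bits. Lemma 5 gives $\mathbb P(\mathcal F)\le1/32$ and $\eta\le4^{-q}/8$. Put $\kappa:=d\lambda/16\ge8$. By Lemma 3 and (5), $P_1$ is $s_1$-spread with
$$s_1=2^{2\kappa-2}\ge64\exp_1(\kappa).$$
If $s_j\ge64\exp_j(\kappa)$, then
$$s_{j+1}\ge\tfrac14e^{2\exp_j(\kappa)}\ge\tfrac14\exp_{j+1}(\kappa)^2\ge64\exp_{j+1}(\kappa).$$
Lemma 6 now gives $2^B>\exp_{r+1}(\kappa)$. Hence $B>\exp_r(\kappa)\ge\exp_r(n\lambda/320)$. ∎

**Corollary 1.** *Let $r\ge1$, $n\ge96$, $\varepsilon\le2^{-22}$, and $\exp_r(n\lambda)\le T\le\exp_{r+1}(n\lambda)$. The answer to Problem 1 lies between $\exp_r(n\lambda/320)$ and $\exp_r(17n\lambda)$.*

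*Proof.* Combine Theorems 2 and 3 with $\log T\le\exp_r(n\lambda)$. For $a,b\ge1$, the inequality $\exp_r(a)\exp_r(b)\le\exp_r(a+b)$ follows by induction on $r\ge1$. ∎

**Remark 4.** Neither the number of states nor the accuracy in Theorem 3 depends on $r$. For fixed $n$ and $\varepsilon$ in its range, no elementary function of $r$ can replace the tower in Theorem 2.

### D. Analysis for Nested Accessible Information

Next, we specialize to the model of [1]. In both teams below, agent 2 sees only an initial string $W^0$, and nothing is shared. This is nested accessible information with empty accessible information and private information $L^2=W^0$.

**Theorem 4.** *There are time-varying teams with nested accessible information, binary actions and observations, and horizon $T=6|\mathcal L^2|$, in which agent 1 needs at least $|\mathcal L^2|/128-2$ private bits, even if agent 2 has unlimited memory. This holds in each of the following cases:*

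*(a) for any $d,q\ge1$, with $|\mathcal L^2|=2^{dq}$, $16d$ states, one reversal, and total loss at most $T^{1-2/d}/(32d)$;*

*(b) for any $p\ge1$, with $|\mathcal L^2|=2^p$, $16$ states, $2p$ reversals, and loss per step at most $1/64$.*

*Proof.* In both cases, we show that $\mathbb P(\mathcal F)\le1/32$ and that $P_1$ is $|\mathcal L^2|/4$-spread. The case $j=r=1$ of the proof of Lemma 6 then shows that the statistic of agent 1 takes more than $e^{|\mathcal L^2|/128}/4$ values.

(a) Use the construction with $r=1$. The stated total loss gives $\varepsilon\le4^{-q}/(32d)\le1/128$. By Lemma 5, $\mathbb P(\mathcal F)\le1/32$ and
$$\mathbb P(P_1\ne W^0)\le d4^q\eta\le1/8 .$$
Hence $\mathbb P(P_1\in G)\le1/8+|G|/|\mathcal L^2|$, as required.

(b) Modify the construction with $r=1$ as follows. Remove $I$. Replace stage $0$ with $2p$ steps in which agents 1 and 2 alternately see the fresh bits, obtaining strings $\widetilde W$ and $W^0$, respectively. The flag holds the preceding bit, and the register accumulates $\langle\widetilde W,W^0\rangle\bmod2$. Stages 1 and 2 have $2^p$ slots each, with agent 1 as the receiver. In both stages, the test compares the action of agent 1 with $\beta$.

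The optimal cost is zero. In stage 1, agent 2 marks $W^0$ and agent 1 plays $\langle\widetilde W,w\rangle\bmod2$ at slot $w$. Stage 2 is played as in Lemma 5. Thus, at loss $1/64$, the alarm is raised with probability at most $1/32$.

Let $\mathrm{err}(z,w)$ be the probability that the action of agent 1 at slot $z$ of stage 1 differs from $\langle\widetilde W,w\rangle\bmod2$. The observations of agent 1 are independent of $W^0$, so $\mathbb E\,\mathrm{err}(P_1,W^0)\le1/32$. Distinct parities disagree with probability $1/2$. Therefore, for each $z$, at most one $w$ has $\mathrm{err}(z,w)\le1/8$. By Markov's inequality, $\mathbb P(P_1\in G)\le1/4+|G|2^{-p}$, as required. ∎

**Remark 5.** By Remarks 2 and 3, $O(|\mathcal X||\mathcal L^2|\log(T/\varepsilon))$ bits suffice for agent 1 in the model of [1]. Part (b) shows that, for a fixed state space of 16 states, no other representation improves this worst-case bound by more than a logarithmic factor. Part (a) shows the effect of a single reversal. Without it, $O(n\log T)$ bits achieve total loss $1$. With it, a constant fraction of $T$ bits can be necessary even when the total loss is allowed to grow polynomially.

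## V. Simplification for Shared Actions

In this section, we show that the tower disappears when the receiver can see what the sender does.

**Definition 4.** The link *carries actions* if, for all $t$, $Z_t$ includes the action at time $t-1$ of the sender at time $t$.

When $r=0$, this condition adds no information, because the sender's actions are functions of the shared history. After a reversal, they also depend on its earlier private data.

**Theorem 5.** *If the link carries actions, then every team with at most $n$ states and $r$ reversals satisfies*
$$B(\varepsilon)\le\Big\lceil\frac{r+1}2\Big\rceil\,n^2\log\frac{9T}{\varepsilon}.$$

*Proof.* Starting from an optimal strategy, we apply Lemmas 1 and 2 at every time with $\delta=\varepsilon/T$. The statistic of each agent will be a list with one lattice point for each phase in which it has been the receiver.

Let $t$ lie in a phase that starts at time $s+1$, with receiver $k$ and sender $k'$. Choose $C=R_s^k$, the list from earlier phases, and $S=(X_s,X_t)$. Note that $C$ is a function of $R^k_{t-1}$ and that $R^{k'}_{t-1}=R^{k'}_s$.

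We verify (2) by the rectangle argument of communication complexity [20]. Fix $A_t=a$, which records the actions of agent $k'$ at times $s,\dots,t-1$. Let $\chi(a,\rho)$ indicate that the laws of agent $k'$, with statistic $\rho$, produce these actions. The actions of agent $k$ at the same times are functions of $(a,C,Y_{s+1:t})$. Multiplying the kernels and summing over the intermediate states gives
$$\begin{aligned}&\mathbb P(A_t=a,\,C=c,\,X_s=x,\,R_s^{k'}=\rho,\,Y_{s+1:t}=y,\,X_t=x')\\&\quad=\mathbb P(A_s=a_{1:s},\,C=c,\,X_s=x,\,R_s^{k'}=\rho)\;\chi(a,\rho)\;\Phi(a,c,x,y,x').\end{aligned}$$
Here $\Phi$ evaluates the kernels at the recorded actions of agent $k'$, so it does not depend on $\rho$.

No factor contains both $\rho$ and $y$. Hence $R_s^{k'}$ and $Y_{s+1:t}$ are independent given $(A_t,C,S)$. Since $H$ is a function of $(A_t,C,Y_{s+1:t})$ and $X_t$ is part of $S$, condition (2) holds.

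The variable $S$ has at most $n^2$ values, so each lattice point takes at most $n^2\log(9T/\varepsilon)$ bits. Each agent is the receiver in at most $\lceil(r+1)/2\rceil$ phases, and the losses sum to at most $\varepsilon$. ∎

Next, we show that the factors $r$, $n^2$, and $\lambda$ are all necessary. Unlike the teams of Section IV, this example uses large alphabets and the general observation kernel of Section II.

**Theorem 6.** *Let $r\ge2$, $n\ge96$, and $\varepsilon\le2^{-22}$. For every schedule with $r$ reversals whose last phase starts by time $T/2$, there is a time-varying team with at most $n$ states, whose link carries actions, for which*
$$B(\varepsilon)\ge rn^2\lambda/400 .$$

*Proof.* Let phase $j$ start at time $t_j$, and name the agents so that agent 2 is the receiver in even phases. Put $p=\lfloor r/2\rfloor$, $d=\lfloor n/3\rfloor-1$, and $N=pd^2$, and take $q$ as in Theorem 3.

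The states are $\mathrm{idle}$, $\mathrm{in}(i)$, $\mathrm{out}(i',\beta)$, and $\mathrm{done}(\beta)$, where $1\le i,i'\le d$ and $\beta\in\{0,1\}$. There are $3d+3\le n$ of them, and $X_0=\mathrm{idle}$. For $j=1,\dots,p$, the following transitions occur:

1. At time $t_{2j-2}$, with probability $1/(p-j+1)$, the state $\mathrm{idle}$ moves to $\mathrm{in}(i)$ for a uniform $i$, which agent 2 observes.
2. At time $t_{2j-1}$, agent 1 observes an independent uniform matrix $\Theta_j\in\mathcal G_q^{d\times d}$. The state $\mathrm{in}(i)$ moves to $\mathrm{out}(i',\beta)$, where $i'$ is uniform and $\beta=1$ with probability $\Theta_j[i,i']$.
3. At time $t_{2j}$, the state $\mathrm{out}(i',\beta)$ moves to $\mathrm{done}(\beta)$, and agent 2 observes $i'$.

Otherwise, the state is unchanged and the private observation is blank. The link carries only actions. Thus, agent 1 learns $\Theta=(\Theta_1,\dots,\Theta_p)$, and agent 2 learns the index $\Lambda=(j,i,i')$ at which $\beta$ was drawn. This index is uniform on $N$ values and independent of $\Theta$.

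For $t\le T/2$, each agent has a single action and the cost is zero. For $t>T/2$, agent 1 selects $u^1\in\mathcal G_q^N$, agent 2 selects an index $u^2$, and the cost is $(u^1[u^2]-\beta)^2$.

Consider an $\varepsilon$-optimal strategy with $B$ private bits, and let $D:=R^1_{\lfloor T/2\rfloor}$. This is a function of $\Theta$. By induction on time, all later actions are functions of $(D,\Lambda)$. Hence $U_t^1[U_t^2]=\hat\theta_t(D)[\Lambda]$ for some $\hat\theta_t(D)\in\mathcal G_q^N$. The expected cost at time $t>T/2$ is
$$\mathbb E\big[\Theta[\Lambda](1-\Theta[\Lambda])\big]+\tfrac1N\,\mathbb E\|\hat\theta_t(D)-\Theta\|_2^2 .$$
The choice $(u^1,u^2)=(\Theta,\Lambda)$ makes the second term zero. Therefore, this term is at most $2\varepsilon$ at some time $t>T/2$. Lemma 3 and (5) give $B>N\lambda/8-2$. Finally, $p\ge r/3$ and $d\ge n/4$, so
$$B>rn^2\lambda/384-2\ge rn^2\lambda/400 .\qquad∎$$

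## VI. Conclusions

In this paper, we extended the structural result for nested accessible information to links that reverse on a fixed schedule, and we bounded the private memory that this extension requires. For the parameters in Corollary 1, the worst case is $\exp_r(\Theta(n\log(1/\varepsilon)))$ bits. When the link carries actions, the dependence on $r$ is linear. We have not determined whether the logarithmic dependence on $T$ in the upper bounds is necessary. Other open questions are whether the tower persists for time-invariant dynamics, and how the bounds change when the shared history must also be stored in finite memory.
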